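\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\STV}{\mathsf{STV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Rdet}{R^{\mathrm{det}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

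\title{On the Optimal Constants in Learning\\ Under Targeted Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary who knows the test point may replace an $\eta$ fraction of the training set. Hanneke, Karbasi, Mahmoody, Mehalel and Moran (2022) showed that the optimal realizable error for a class of VC dimension $d$ is $\Theta(\eta d)$. Their constants are $1/32$ and $42$, and they asked whether this gap can be closed or shrunk.

We characterize the large-sample optimal error with no loss of constants. For every class over a countable domain and all but countably many $\eta$, it equals a vertex-cover quantity, which is integral for deterministic learners and fractional for randomized ones. We then bound the large-sample error in terms of $d$. Every non-trivial class has error at least $\min\{\eta(d-1),1/2\}$, and the leading constant $1$ is best possible. Every class can be learned with error $2e\eta d$ by a randomized learner and $4e\eta d$ by a deterministic one.

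For three families we find the best possible upper constant: the randomized error is at most $\eta\log_2|\cH|$ for finite classes, $2\eta\Ldim(\cH)$ for Littlestone classes, and $2\eta d$ for intersection-closed classes. Finally, we show that the bound $2\eta d$ fails for general VC classes, some of which force error arbitrarily close to $\frac{17}{8}\eta d$. The worst-case randomized constant therefore lies in $[17/8,\,2e]$; its exact value remains open.
\end{abstract}

\section{Introduction}

A learner receives labeled examples $S=(x_1,y_1),\dots,(x_n,y_n)$ drawn independently from an unknown distribution $D$, and has to predict the label of a fresh point. When the labels come from a class $\cH$ of VC dimension $d$, this problem is understood down to its leading constant. The one-inclusion graph algorithm errs with probability at most $d/(n+1)$ \citep{HLW94}, and no algorithm has a better leading constant in the worst case \citep{LLS01}. This paper asks for the corresponding constants when part of the training set is written by someone who wants one particular prediction to be wrong.

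The constants matter more here than they do for clean data. Without an adversary, a wasteful constant can be paid for with a larger sample. With an adversary who controls a fixed fraction of the sample, the error does not tend to zero, and the constant determines how much corruption can be tolerated.

\textbf{Learning under instance-targeted poisoning.}
The adversary sees $S$ and the test example $(x,y)$, replaces up to $\eta n$ examples of $S$ as it likes, and hands the result to the learner. \citet{GKM21} showed that learning remains possible when $\eta=o(1)$. The main theorem of \citet{HKMMM22} gives the rate for all $\eta$: for every non-trivial class and every $n\ge 1/\eta$, the optimal error $\eps$ in the realizable setting satisfies
\begin{equation}\label{eq:old}
\min\{\eta d/32,\ 1/100\}\ \le\ \eps\ \le\ 42\,\eta d .
\end{equation}
The two constants differ by a factor of $1344$. Narrowing this gap is the first open question of that paper, and we know of no later improvement of~\eqref{eq:old}.

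\subsection{Our Results}

Unless stated otherwise, the bounds in this subsection refer to the limit $n\to\infty$.

\textbf{The optimal error of a class.}
Call two realizable distributions conflicting at $x$ if they give $x$ opposite labels and are within total variation distance $2\eta$. A learner must give up on $x$ under one of the two. We show that these pairwise conflicts account for the entire error: the optimal error is the least mass that a distribution has to give up so that all conflicts are resolved (Theorem~\ref{thm:char}).

\textbf{VC classes.}
We replace the constant $42$ by $4e\approx10.87$ for deterministic learners and by $2e\approx5.44$ for randomized ones (Theorem~\ref{thm:pos}). For all $n\ge1/\eta$ the constants are $13.5$ and $6.75$. We also replace the lower bound by $\min\{\eta(d-1),1/2\}$ (Theorem~\ref{thm:neg}). This settles the lower-bound half of the question, because some class of dimension $d$ has a deterministic learner with error $\eta(d+1)$.

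\textbf{Optimal upper constants.}
For finite, Littlestone and intersection-closed classes we obtain upper bounds whose constants cannot be improved (Theorems~\ref{thm:online} and~\ref{thm:closed}). Table~\ref{tab:results} lists them. They show that the constant is not a function of the VC dimension: as $\eta d\to0$, the optimal randomized error is $\eta d$ for parities and $(2-o(1))\eta d$ for axis-parallel boxes.

\textbf{The constant $2$ is not universal.}
The results above suggest that $2\eta d$ might be achievable for every class. We refute this by constructing classes whose error is arbitrarily close to $\frac{17}{8}\eta d$ or larger (Theorem~\ref{thm:beyond}). We do not determine the worst-case constant over all VC classes. The remaining gap is a factor of less than $2.56$ for randomized learners, and twice that for deterministic ones.

\begin{table}[t]
\centering
\begin{tabular}{llll}
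\toprule
Classes & Learner & Bound on the error & Leading constant\\
\midrule
all non-trivial & either & $\ge \min\{\eta(d-1),1/2\}$ & optimal\\
all & randomized & $\le 2e\,\eta d$ & cannot be below $17/8$\\
all & deterministic & $\le 4e\,\eta d$ & cannot be below $17/8$\\
finite & randomized & $\le \eta\log_2|\cH|$ & optimal\\
finite & deterministic & $\le 2\eta\log_2|\cH|$ & optimal\\
Littlestone & randomized & $\le 2\eta\Ldim(\cH)$ & optimal\\
intersection-closed, or $d=1$ & either & $\le 2\eta d$ & optimal\\
\bottomrule
\end{tabular}
\caption{The large-sample bounds of this paper. ``Optimal'' means that no better constant holds for all classes in the row.}
\label{tab:results}
\end{table}

\subsection{Relation to One-Inclusion Graphs and Online Learning}

\textbf{One-inclusion graphs.}
Fix a marginal distribution whose points all have mass $2\eta$. Two labelings then conflict exactly when they differ in one point. So the conflicts are the edges of a one-inclusion graph, and resolving them amounts to orienting this graph. Since out-degree $d$ is always achievable \citep{HLW94}, such instances cannot force error above $2\eta d$. To go further, Theorem~\ref{thm:beyond} uses distributions whose marginals vary with the target hypothesis.

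\textbf{Online learning.}
Our learner votes over subsamples. If the input learner is only known to have risk $d/m$ on $m$ examples, we use subsamples of size about $1/(2\eta)$ and lose a factor of $e$. A mistake bound controls the sum of the risks over all $m$. In that case we use subsamples of all sizes together, and the factor of $e$ disappears.

\subsection{Related Work}

The closest work is that of \citet{HKMMM22}, whose model we use. \citet{CKMW25} showed that randomized learners have optimal excess error $\widetilde\Theta(\sqrt{d\eta})$ in the agnostic version of the model. \citet{BBHS22} study the harder task of certifying that individual predictions are correct. For non-targeted poisoning the optimal constants are known: under nasty noise the error is $2\eta$ with deterministic hypotheses \citep{BEK02} and $3\eta/2$ with randomized ones \citep{Blanc26}. Those errors do not grow with $d$.

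Voting over subsamples is a standard defense \citep{LF21,JCG21,GKM21}, and the analyses of random subsampling, like ours, rest on the chance that a subsample misses the corrupted examples. We change the way the votes are counted and weighted. Our lower bounds use the familiar attack that makes two nearby distributions look alike \citep{BEK02,WLF22,CKMW25}. The use of concentration of measure against deterministic learners follows \citet{HKMMM22}. Theorem~\ref{thm:char} is in the spirit of the global one-inclusion graph of \citet{MHS22}, which characterizes robustness to test-time attacks. Noise-tolerant closure algorithms for intersection-closed classes go back to \citet{AC98} and \citet{Auer97}, and Theorem~\ref{thm:closed} adapts that idea to targeted attacks.

\section{Preliminaries}

\textbf{Notation.}
Let $\cX$ be a domain and $\cH\subseteq\{0,1\}^{\cX}$ a non-empty class. We identify a hypothesis with the set of points it labels $1$. We write $d$ for the VC dimension of $\cH$ and $\Ldim(\cH)$ for its Littlestone dimension. The class is \emph{non-trivial} if two of its members agree on one point and disagree on another.

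A distribution $D$ over $\cX\times\{0,1\}$ is \emph{realizable} if $\inf_{h\in\cH}\Pr_{(x,y)\sim D}[h(x)\ne y]=0$. A sample is realizable if some $h\in\cH$ is consistent with it. By a union bound, a finite sample from a realizable distribution is almost surely realizable. For a sample $S$ of size $n$ and $I\subseteq[n]$, we write $S_I$ for the subsample at the positions in $I$. Total variation distance is denoted by $\TV$. We make the usual measurability assumptions.

\textbf{Learners and adversarial risk.}
A \emph{learner} $\Lrn$ maps each sample $S$ to a function $\Lrn(S)\colon\cX\to[0,1]$, read as the probability of predicting $1$. It is \emph{deterministic} if all its values are in $\{0,1\}$. Its clean risk on $m$ examples is
\[
\eps_m(\Lrn\mid D)=\E_{S\sim D^m,\,(x,y)\sim D}\,|\Lrn(S)(x)-y|.
\]
Throughout, $\eta\in(0,1)$ is the budget, which the learner knows, and $k=\lfloor\eta n\rfloor$. The set $B_\eta(S)$ consists of the samples of size $n$ that differ from $S$ in at most $k$ positions.

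\begin{definition}[Adversarial risk; \citealp{HKMMM22}]
The \emph{$\eta$-adversarial risk} of $\Lrn$ is
\[
\eps^{\Adv}_n(\Lrn\mid D,\eta)=\E_{S\sim D^n,\,(x,y)\sim D}\Bigl[\sup_{S'\in B_\eta(S)}|\Lrn(S')(x)-y|\Bigr].
\]
\end{definition}

Let $R_n(\cH,\eta)=\inf_{\Lrn}\sup_D\eps^{\Adv}_n(\Lrn\mid D,\eta)$, where $D$ ranges over realizable distributions. Define $\Rdet_n(\cH,\eta)$ in the same way with the infimum over deterministic learners. We write $R(\cH,\eta)$ and $\Rdet(\cH,\eta)$ for the limits superior as $n\to\infty$. All our lower bounds on these quantities also hold for the limits inferior.

\textbf{Randomness.}
The randomized upper bounds do not require secret coins. As in \citet{CKMW25}, the learner can publish a uniform $\theta\in[0,1]$ and predict $1[\theta<\Lrn(S')(x)]$. The probability that some attack succeeds is then the supremum in the definition above.

\textbf{From scores to predictions.}
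Most of our learners compute, for each label, a score that measures the evidence against it.

\begin{observation}\label{obs:scores}
If $U_0,U_1\ge0$ and $U_0+U_1\ge1$, then $v=U_0/(U_0+U_1)$ satisfies $|v-y|\le U_y$ for both $y\in\{0,1\}$. Moreover, rounding a prediction to the nearest label at most doubles its loss, so $R_n\le\Rdet_n\le2R_n$.
\end{observation}

Indeed, $|v-y|=U_y/(U_0+U_1)$, and the rounded prediction is wrong only if $|v-y|\ge1/2$.

\section{The Optimal Risk of a Class}

Let $\cP$ be the set of finitely supported distributions that are realizable by $\cH$.

\begin{definition}[Conflicts and covers]
Let $t>0$. A \emph{$t$-conflict} is a triple $(P,Q,x)$ with $P,Q\in\cP$ such that
\[
\TV(P,Q)\le t,\qquad P(x,0)>0,\qquad Q(x,1)>0 .
\]
A \emph{$t$-cover} assigns a number $\phi(P,z)\in[0,1]$ to each $P\in\cP$ and each example $z$, so that
\[
\phi(P,(x,0))+\phi(Q,(x,1))\ge1\qquad\text{for every $t$-conflict }(P,Q,x).
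\]
Its \emph{cost} is $\sup_{P\in\cP}\E_{z\sim P}\,\phi(P,z)$. Let $\tau^*(t)$ be the infimum of the costs of all $t$-covers, and $\tau(t)$ the infimum over the $\{0,1\}$-valued ones.
\end{definition}

\begin{theorem}[Characterization]\label{thm:char}
Let $\cH$ be a class and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\cX$ is countable, then $R_n(\cH,\eta)\le\tau^*\bigl(\frac{2k+1}{n+1}\bigr)$ and $\Rdet_n(\cH,\eta)\le\tau\bigl(\frac{2k+1}{n+1}\bigr)$ for all $n$.
\item[(b)] If $t<2\eta$, then $\liminf_n R_n(\cH,\eta)\ge\tau^*(t)$ and $\liminf_n\Rdet_n(\cH,\eta)\ge\tau(t)$.
\end{enumerate}
Consequently, if $\cX$ is countable, then for all but countably many $\eta$,
\[
\lim_{n\to\infty}R_n(\cH,\eta)=\tau^*(2\eta)\qquad\text{and}\qquad\lim_{n\to\infty}\Rdet_n(\cH,\eta)=\tau(2\eta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:char}. A cover is a vertex cover of the bipartite graph whose edges are the conflicts, so every matching in this graph gives a lower bound on the risk. All our impossibility results for randomized learners are obtained in this way.

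\section{Bounds for VC Classes}

The next two theorems sharpen the two sides of~\eqref{eq:old}.

\begin{theorem}[VC classes -- positive result]\label{thm:pos}
Let $\cH$ have VC dimension $d$, let $n\ge1/\eta$, and put $c_k=2\bigl(1+\frac1{2k}\bigr)^{2k+1}$. Then
\[
R_n(\cH,\eta)\le c_k\,\eta d\qquad\text{and}\qquad\Rdet_n(\cH,\eta)\le2c_k\,\eta d .
\]
The sequence $c_k$ decreases from $c_1=6.75$ to $2e$. In particular, $R(\cH,\eta)\le2e\eta d$ and $\Rdet(\cH,\eta)\le4e\eta d$.
\end{theorem}

We prove Theorem~\ref{thm:pos} in Appendix~\ref{app:pos}, using the meta-algorithm \textsc{Subsample, Trim and Vote} ($\STV$) of Figure~\ref{fig:STV}. Every subsample trains a voter. Each label then nominates $k$ positions as corrupted, and all voters that used one of these positions are removed from the count against that label. The true label can nominate the positions that really were corrupted, so the attack cannot raise its score above the clean vote against it. On the other hand, a voter that avoids all $2k$ nominated positions counts against one of the two labels, so the two scores cannot both be small.

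\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}$\STV$: \textsc{Subsample, Trim and Vote}\end{center}
\textbf{Input:} A learner $\Lrn$, a possibly corrupted sample $S'$ of size $n$, a budget $k$, and weights $\omega_I\ge0$ for $I\subseteq[n]$ that are \emph{admissible}, meaning that
\[
\sum_{I:\,I\cap B=\emptyset}\omega_I\ge1\qquad\text{for every }B\subseteq[n]\text{ with }|B|\le2k .
\]
\textbf{Output:} A function $\cX\to[0,1]$.
\begin{enumerate}
\item For every $I\subseteq[n]$, let $h_I=\Lrn(S'_I)$.
\item For $x\in\cX$ and $y\in\{0,1\}$, let
\[
U_y(x)=\min_{A\subseteq[n],\ |A|\le k}\ \sum_{I:\,I\cap A=\emptyset}\omega_I\,|h_I(x)-y| .
\]
\item Return $x\mapsto U_0(x)/(U_0(x)+U_1(x))$.
\end{enumerate}
\end{minipage}}
\caption{The $\STV$ meta-algorithm. Its deterministic version rounds the output.}
\label{fig:STV}
\end{figure}

For comparison, optimizing the block size in the partition-and-vote analysis of \citet{HKMMM22} gives about $16\eta d$. No further gain in the randomized constant $2e$ is possible from the clean learning curve alone (Remark~\ref{rem:blackbox}). Unlike partition-and-vote, $\STV$ as written takes exponential time; our results are information-theoretic.

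\begin{theorem}[VC classes -- impossibility result]\label{thm:neg}
Let $\cH$ be non-trivial with VC dimension $d$, and put $s=\max\{d-1,1\}$. Then
\[
R(\cH,\eta)\ge\min\{\eta s,\,1/2\},\qquad\text{and}\qquad R_n(\cH,\eta)\ge\tfrac14\min\{\eta s,\,1\}\ \text{ for all }n\ge1/\eta .
\]
Conversely, the class of all functions on $d$ points has $\Rdet(\cH,\eta)\le\eta(d+1)$.
\end{theorem}

The proof is in Appendix~\ref{app:neg}.

\subsection{Finite and Littlestone Classes}

Say that $\cH$ has \emph{mistake bound} $M$ if some learner satisfies
\[
\sum_{m}\bigl|\Lrn(z_1,\dots,z_{m-1})(x_m)-y_m\bigr|\le M
\]
on every realizable sequence of examples $z_m=(x_m,y_m)$. Running $\STV$ on such a learner, with different weights, gives the following result, proved in Appendix~\ref{app:online}.

\begin{theorem}[Mistake bounds -- optimal constants]\label{thm:online}
If $\cH$ has mistake bound $M$, then $R_n(\cH,\eta)\le\frac{2k+1}{n+1}M$ for all $n$. In particular,
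\[
R(\cH,\eta)\le\eta\log_2|\cH|,\qquad\Rdet(\cH,\eta)\le2\eta\log_2|\cH|,\qquad R(\cH,\eta)\le2\eta\Ldim(\cH).
\]
The first bound is an equality for parities and for monotone conjunctions on $d$ variables when $\eta\le1/(2d)$. The second is an equality for every non-trivial class of two hypotheses when $\eta\le1/2$.
\end{theorem}

The constant in the third bound is optimal too. The subsets of $\mathbb N$ of size at most $d$ form a class of Littlestone dimension $d$, and the next theorem gives a matching lower bound for it.

\subsection{Intersection-Closed Classes}

A class is \emph{intersection-closed} if $h\cap h'\in\cH$ for all $h,h'\in\cH$. For such classes a deterministic learner attains the constant $2$.

\begin{theorem}[Intersection-closed classes -- optimal constant]\label{thm:closed}
Let $\cH$ have VC dimension $d$. If $\cH$ is intersection-closed, or if $d=1$, then $\Rdet_n(\cH,\eta)\le\frac{2k+1}{n+1}\,d$ for all $n$. For the subsets of $\mathbb N$ of size at most $d$, and for axis-parallel boxes in $\mathbb R^m$ (where $d=2m$),
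\[
2\eta d\,(1-2\eta d)\ \le\ R(\cH,\eta)\ \le\ \Rdet(\cH,\eta)\ \le\ 2\eta d .
\]
\end{theorem}

The proof is in Appendix~\ref{app:closed}.

\subsection{Ruling Out the Constant 2}

It is natural to expect Theorem~\ref{thm:closed} to hold for all classes. At $k=0$ its bound is $d/(n+1)$, which the one-inclusion graph algorithm does achieve for all classes. The following theorem shows that this extension is false.

\begin{theorem}[Impossibility of the constant $2$]\label{thm:beyond}
For every $\zeta>0$ there is $c>0$ such that for every integer $d\ge1/c$, some finite class $\cH$ of VC dimension $d$ satisfies
\[
R(\cH,\eta)\ge\bigl(\tfrac{17}{8}-\zeta\bigr)\,\eta d\qquad\text{for all }\eta\le c/d .
\]
\end{theorem}

The construction, given in Appendix~\ref{app:beyond}, starts from a tree of hypotheses and adds hypotheses that contain two leaves but neither of their parents. Each added hypothesis conflicts with two branches at once. The addition raises the VC dimension from $1$ to $2$, which by itself costs more than it gains. We therefore take many copies and keep only the typical combinations, so that the extra dimension is paid for only in the copies that use it.

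\section{Conclusion and Open Questions}

We characterized the optimal realizable risk under instance-targeted poisoning by a covering problem. We determined the best constant in the lower bound of \citet{HKMMM22}, and the best upper constants for finite, Littlestone and intersection-closed classes. For general VC classes we narrowed the upper constant to a small interval. The following questions remain.

\begin{itemize}
\item \textbf{The worst-case constant.} For randomized learners it lies in $[17/8,\,2e]$. We have not optimized the construction behind $17/8$. By Remark~\ref{rem:blackbox}, improving $2e$ requires more about VC classes than their clean learning curve.
\item \textbf{The price of determinism.} It is at most a factor of $2$. This factor is attained by a class of two hypotheses, whereas for the class of all functions on $d$ points, with $\eta\le 1/(2d)$, it tends to $1$ as $d$ grows. Is the worst-case deterministic constant larger than the randomized one?
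\item \textbf{Label-flipping attacks.} The adversary of Theorem~\ref{thm:beyond} changes instances as well as labels. Is $2\eta d$ achievable for all classes when only labels can be changed?
\item \textbf{Efficiency.} Can the constants of Theorem~\ref{thm:pos} be reached in polynomial time, given access to the input learner?
\end{itemize}

\newpage
\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:char} (Characterization)}\label{app:char}

\begin{theorem*}[Restatement of Theorem~\ref{thm:char}]
(a) If $\cX$ is countable, then $R_n\le\tau^*\bigl(\frac{2k+1}{n+1}\bigr)$ and $\Rdet_n\le\tau\bigl(\frac{2k+1}{n+1}\bigr)$. (b) If $t<2\eta$, then $\liminf_nR_n\ge\tau^*(t)$ and $\liminf_n\Rdet_n\ge\tau(t)$. Hence, for countable $\cX$ and all but countably many $\eta$, we have $R_n\to\tau^*(2\eta)$ and $\Rdet_n\to\tau(2\eta)$.
\end{theorem*}

The last assertion follows from (a) and (b), because $\frac{2k+1}{n+1}\to2\eta$ and the non-decreasing functions $\tau^*$ and $\tau$ have at most countably many discontinuities.

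\begin{proof}[Proof of part (a)]
Let $\phi$ be a $t$-cover for $t=\frac{2k+1}{n+1}$. For a sample $S$ of size $n$ and an example $z$, let $P_{S,z}$ be the empirical distribution of the $n+1$ examples $(S,z)$. Given an input $S'$ and a point $x$, define
\[
U_y=\inf\bigl\{\phi\bigl(P_{S,(x,y)},(x,y)\bigr)\ :\ S\in B_\eta(S'),\ (S,(x,y))\text{ is realizable}\bigr\},
\]
with $\inf\emptyset=1$. If $S$ takes part in the infimum for $y=0$ and $T$ in the infimum for $y=1$, then $(S,(x,0))$ and $(T,(x,1))$ differ in at most $2k+1$ positions. So $(P_{S,(x,0)},P_{T,(x,1)},x)$ is a $t$-conflict. It follows that $U_0+U_1\ge1$, and by Observation~\ref{obs:scores} there is a prediction whose loss on each label $y$ is at most $U_y$.

If $\phi$ is $\{0,1\}$-valued, then so are $U_0$ and $U_1$. In that case the deterministic rule ``predict $0$ if and only if $U_0=0$'' has the same property. Both rules are measurable since $\cX$ is countable.

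Now let $S\sim D^n$ and $z=(x,y)\sim D$ with $D$ realizable. For every $S'\in B_\eta(S)$, the clean sample $S$ takes part in the infimum defining $U_y$. The loss under any attack is therefore at most $\phi(P_{S,z},z)$. By exchangeability, the conditional distribution of $z$ given $P_{S,z}$ is $P_{S,z}$. Hence $\E\,\phi(P_{S,z},z)$ is at most the cost of $\phi$.
\end{proof}

For part (b) we turn a learner into a cover. Fix $\Lrn$ and $n$, and for $P\in\cP$ define
\[
\mathrm{err}_\eta(P,(x,y))=\E_{S\sim P^n}\Bigl[\sup_{S'\in B_\eta(S)}|\Lrn(S')(x)-y|\Bigr],
\]
so that $\E_{z\sim P}\,\mathrm{err}_\eta(P,z)=\eps_n^{\Adv}(\Lrn\mid P,\eta)$. We may assume $t\le1$, since larger values of $t$ give the same conflicts as $t=1$. Put
\[
\alpha_n(t,\eta)=\Pr\bigl[\Bin(n,t)\le2\lfloor\eta n\rfloor\bigr].
\]
When $t<2\eta$, this tends to $1$ as $n\to\infty$.

\begin{lemma}[Learners give covers]\label{lem:couple}
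Every $t$-conflict $(P,Q,x)$ satisfies
\[
\mathrm{err}_\eta(P,(x,0))+\mathrm{err}_\eta(Q,(x,1))\ge\alpha_n(t,\eta).
\]
Consequently $R_n(\cH,\eta)\ge\alpha_n(t,\eta)\,\tau^*(t)$.
\end{lemma}

\begin{proof}
Couple $S\sim P^n$ and $T\sim Q^n$ independently across positions, so that they differ in each position with probability $\TV(P,Q)\le t$. With probability at least $\alpha_n(t,\eta)$ they differ in at most $2k$ positions. In that event some $S'$ lies in $B_\eta(S)\cap B_\eta(T)$, and the losses of $\Lrn(S')(x)$ on the labels $0$ and $1$ add up to $1$. This proves the first claim. If $\alpha_n(t,\eta)>0$, it follows that $\min\{1,\mathrm{err}_\eta/\alpha_n(t,\eta)\}$ is a $t$-cover, which proves the second.
\end{proof}

For deterministic learners we also need concentration of measure.

\begin{lemma}[{\citealp[Proposition 2.1.1]{Tal95}}]\label{lem:tal}
Let $A$ have measure $a>0$ in a product of $n$ probability spaces. The probability that a random point has Hamming distance at least $b$ from $A$ is at most $e^{-b^2/n}/a$.
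\end{lemma}

\begin{proof}[Proof of part (b)]
The randomized bound is immediate from Lemma~\ref{lem:couple}. For the deterministic bound, fix $\eta'$ with $t/2<\eta'<\eta$, and let $n$ be so large that $\alpha_n(t,\eta')\ge2/3$. Given a deterministic learner, set
\[
\phi(P,z)=1\bigl[\mathrm{err}_{\eta'}(P,z)\ge1/3\bigr].
\]
By Lemma~\ref{lem:couple}, applied with budget $\eta'$, this is a $\{0,1\}$-valued $t$-cover.

Suppose that $\phi(P,z)=1$. Since the learner is deterministic, the set $A$ of samples on which some attack with budget $\eta'$ causes an error on $z$ has $P^n(A)\ge1/3$. Every sample within Hamming distance $(\eta-\eta')n$ of $A$ can be attacked with budget $\eta$. By Lemma~\ref{lem:tal},
\[
\mathrm{err}_\eta(P,z)\ge\bigl(1-3e^{-(\eta-\eta')^2n}\bigr)\,\phi(P,z)\qquad\text{for all }P\text{ and }z.
\]
Taking the expectation over $z\sim P$ and the supremum over $P$ gives, for large $n$, that $\Rdet_n\ge(1-3e^{-(\eta-\eta')^2n})\,\tau(t)$.
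\end{proof}

\section{Proof of Theorem~\ref{thm:pos} (VC Classes -- Positive Result)}\label{app:pos}

\begin{theorem*}[Restatement of Theorem~\ref{thm:pos}]
If $\cH$ has VC dimension $d$ and $n\ge1/\eta$, then $R_n\le c_k\eta d$ and $\Rdet_n\le2c_k\eta d$, where $c_k=2(1+\frac1{2k})^{2k+1}$ decreases from $6.75$ to $2e$.
\end{theorem*}

We first analyze $\STV$ for an arbitrary input learner.

\begin{lemma}[General performance of $\STV$]\label{lem:STV}
For every learner $\Lrn$, every distribution $D$ and all admissible weights,
\[
\eps^{\Adv}_n(\STV(\Lrn)\mid D,\eta)\le\sum_{I\subseteq[n]}\omega_I\,\eps_{|I|}(\Lrn\mid D).
\]
\end{lemma}

\begin{proof}
Fix an input $S'$ and a point $x$, and let $A_0,A_1$ attain the minima that define $U_0(x),U_1(x)$. We have $|h_I(x)-0|+|h_I(x)-1|=1$ and $|A_0\cup A_1|\le2k$. Admissibility therefore gives
\[
U_0(x)+U_1(x)\ge\sum_{I:\,I\cap(A_0\cup A_1)=\emptyset}\omega_I\ge1 .
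\]
By Observation~\ref{obs:scores}, the loss on $(x,y)$ is at most $U_y(x)$.

Now let $S'\in B_\eta(S)$, and let $A$ be the set of positions where $S'$ and $S$ differ. Then $|A|\le k$, and $S'_I=S_I$ whenever $I\cap A=\emptyset$. Hence
\[
U_y(x)\le\sum_{I:\,I\cap A=\emptyset}\omega_I\,|\Lrn(S_I)(x)-y|\le\sum_{I\subseteq[n]}\omega_I\,|\Lrn(S_I)(x)-y| .
\]
The right-hand side does not depend on $S'$, and its expectation is the stated bound.
\end{proof}

\begin{theorem}[\citealp{HLW94}]\label{thm:oig}
For a class of VC dimension $d$, the one-inclusion graph learner has $\eps_m(\Lrn\mid D)\le d/(m+1)$ for every realizable $D$ and every $m\ge0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Since $n\ge1/\eta$, we have $k\ge1$. Let $p=1/(2k+1)$ and $\omega_I=p^{|I|}(1-p)^{n-|I|-2k}$. These weights are admissible, because for $|B|\le 2k$,
\[
\sum_{I:\,I\cap B=\emptyset}\omega_I=(1-p)^{|B|-2k}\ge1 .
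\]
Apply Lemma~\ref{lem:STV} to the learner of Theorem~\ref{thm:oig}. Using $\E\frac1{\Bin(n,p)+1}=\frac{1-(1-p)^{n+1}}{p(n+1)}$, we get
\[
R_n\le(1-p)^{-2k}\,\frac{d}{p(n+1)}=\Bigl(1+\frac1{2k}\Bigr)^{2k}\,\frac{(2k+1)d}{n+1}=c_k\,\frac{kd}{n+1}\le c_k\,\eta d .
\]
The deterministic bound follows by rounding. Finally, $(1+1/u)^{u+1}$ decreases to $e$ as $u\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:neg} (VC Classes -- Impossibility Result)}\label{app:neg}

\begin{theorem*}[Restatement of Theorem~\ref{thm:neg}]
If $\cH$ is non-trivial and $s=\max\{d-1,1\}$, then $R\ge\min\{\eta s,1/2\}$, and $R_n\ge\frac14\min\{\eta s,1\}$ for $n\ge1/\eta$. The class of all functions on $d$ points has $\Rdet\le\eta(d+1)$.
\end{theorem*}

We begin with the tool behind our lower bounds. Let $(P_i)$ be a finite family in $\cP$, with weights $\pi_i\ge0$ of sum at most $1$. A \emph{$t$-matching} is a set of triples $(i,j,x)$ such that each $(P_i,P_j,x)$ is a $t$-conflict, and no two triples with the same point $x$ share an index. Its \emph{value} is
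\[
\sum_{(i,j,x)}\min\bigl\{\pi_iP_i(x,0),\ \pi_jP_j(x,1)\bigr\}.
\]

\begin{lemma}[Matchings bound covers]\label{lem:match}
For every $t$-cover $\phi$, the sum $\sum_i\pi_i\,\E_{z\sim P_i}\phi(P_i,z)$ is at least the value of any $t$-matching. In particular, $\tau^*(t)$ is at least this value.
\end{lemma}

\begin{proof}
Write the sum as $\sum_{i,z}\pi_iP_i(z)\phi(P_i,z)$. A triple $(i,j,x)$ accounts for the terms indexed by $(i,(x,0))$ and $(j,(x,1))$, and no term is used twice. The two values of $\phi$ add up to at least $1$, so the two terms add up to at least the smaller of their coefficients.
\end{proof}

\begin{corollary}[One-inclusion graphs]\label{cor:density}
Let $X_0\subseteq\cX$ be finite with $t|X_0|\le1$, and let $x_0\notin X_0$. Let $F$ be a non-empty set of labelings of $X_0$, each realized by a hypothesis that gives $x_0$ the same label $y_0$. If exactly $E$ unordered pairs in $F$ differ in a single point, then $\tau^*(t)\ge tE/|F|$.
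\end{corollary}

\begin{proof}
For $f\in F$, let $P_f$ put mass $t$ on $(x,f(x))$ for each $x\in X_0$ and the remaining mass on $(x_0,y_0)$. Let $\pi_f=1/|F|$. Each of the $E$ pairs gives a $t$-conflict at the point where it differs. Together they form a matching of value $tE/|F|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\textbf{The lower bounds.}
There are $s$ points that are shattered by hypotheses agreeing on one further point. For $d\ge2$ take a shattered set of size $d$, and for $d=1$ use non-triviality. Corollary~\ref{cor:density} with $F=\{0,1\}^s$ gives
\begin{equation}\label{eq:cube}
\tau^*(t)\ge ts/2\qquad\text{for }t\le1/s .
\end{equation}
Letting $t$ increase to $\min\{2\eta,1/s\}$ in Theorem~\ref{thm:char}(b) yields $R\ge\min\{\eta s,1/2\}$.

For fixed $n\ge1/\eta$, take $t=\min\{2k/n,1/s\}$. An integer mean of a binomial distribution is also its median \citep{KB80}, so $\alpha_n(t,\eta)\ge1/2$. Moreover $2k\ge k+1>\eta n$. Lemma~\ref{lem:couple} and~\eqref{eq:cube} now give $R_n\ge ts/4\ge\frac14\min\{\eta s,1\}$.

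\textbf{The class of all functions on $d$ points.}
By Theorem~\ref{thm:char}(a), it suffices to show that $\tau(t)\le t\lceil d/2\rceil$ for all $t$. We describe a cover by saying which points each $P\in\cP$ \emph{flags}, that is, assigns the value $1$. Write $P(x)$ for the marginal mass of $x$, and let $h_P(x)=1[P(x,1)>0]$. Split the domain into ordered pairs $(u,v)$ and at most one leftover point. The leftover point is flagged if its mass is at most $t$. In a pair $(u,v)$:
\begin{itemize}
\item If $P(u)+P(v)\le t$, both points are flagged.
\item Otherwise, select $u$ if $h_P(u)=h_P(v)$ and select $v$ if not. The selected point is flagged if its mass is at most $t$.
\end{itemize}
Each pair, and the leftover point, contributes flagged mass at most $t$.

To see that this is a cover, let $(P,Q,x)$ be a $t$-conflict. Then $P(x),Q(x)\le t$, which handles the leftover point. Otherwise let $x'$ be the partner of $x$. If $h_P(x')=h_Q(x')$, then the two labels in the pair agree under exactly one of $P$ and $Q$, so at least one of them flags $x$. If $h_P(x')\ne h_Q(x')$, consider the distribution that labels $x'$ by $1$. All its mass on $x$ and $x'$ lies on examples to which the other distribution gives mass zero. That mass is at most $\TV(P,Q)\le t$, so it flags both points.
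\end{proof}

\begin{remark}[The constant $2e$ is optimal for black-box reductions]\label{rem:blackbox}
The proof of Theorem~\ref{thm:pos} shows that clean risk at most $a/(m+1)$ for all $m$, on any family of distributions, implies limiting adversarial risk at most $2e\eta a$ on that family. Consider the $2^s$ distributions behind~\eqref{eq:cube}, with $t<2\eta$ small. A learner that knows $y_0$, memorizes the sample and predicts $1/2$ on unseen points has clean risk
\[
\frac{st}{2}(1-t)^m\le\frac a{m+1},\qquad\text{where }a=\frac{s}{2e(1-t)}.
\]
By the first claim of Lemma~\ref{lem:couple} and by Lemma~\ref{lem:match}, every learner has adversarial risk at least $\alpha_n(t,\eta)\,st/2$ on one of these distributions, and $st/2=e(1-t)ta$. Letting $n\to\infty$, then $t\to2\eta$, then $\eta\to0$ shows that $2e$ cannot be lowered in this implication.
\end{remark}

\section{Proof of Theorem~\ref{thm:online} (Mistake Bounds -- Optimal Constants)}\label{app:online}

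\begin{theorem*}[Restatement of Theorem~\ref{thm:online}]
Mistake bound $M$ implies $R_n\le\frac{2k+1}{n+1}M$. Hence $R\le\eta\log_2|\cH|$, $\Rdet\le2\eta\log_2|\cH|$ and $R\le2\eta\Ldim(\cH)$. The first bound is attained by parities and monotone conjunctions on $d$ variables if $\eta\le1/(2d)$, and the second by non-trivial classes of size two if $\eta\le1/2$.
\end{theorem*}

\begin{proof}
\textbf{The general bound.}
Run $\STV$ on the online learner with the weights
\[
\omega_I=\frac{2k+1}{n+1}\binom n{|I|}^{-1}.
\]
For a set $B\subseteq[n]$ of size $b$,
\[
\sum_{I:\,I\cap B=\emptyset}\binom n{|I|}^{-1}
=\sum_{m=0}^{n-b}\frac{\binom{n-b}m}{\binom nm}
=\sum_{m=0}^{n-b}\frac{\binom{n-m}b}{\binom nb}
=\frac{\binom{n+1}{b+1}}{\binom nb}=\frac{n+1}{b+1},
\]
so the weights are admissible. By Lemma~\ref{lem:STV}, the adversarial risk is at most $\frac{2k+1}{n+1}\sum_{m=0}^n\eps_m(\Lrn\mid D)$. The last sum is the expected total loss of the online learner on $n+1$ independent examples from $D$, and so it is at most $M$.

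\textbf{The two mistake bounds.}
Every class has mistake bound $\Ldim(\cH)$ \citep{Lit88}. A finite class has mistake bound $\frac12\log_2|\cH|$ (see \citealp{CFHHSW97,FHMM23}), and we recall the argument. Let $f_y$ be the fraction of the currently consistent hypotheses that label the next point by $y$, and put $\ell_y=-\frac12\log_2f_y\in[0,\infty]$. Since $f_0f_1\le1/4$, we have $\ell_0+\ell_1\ge1$. The prediction $\min\{1,\ell_0\}$ thus has loss at most $\ell_y$ on the label $y$, and these losses telescope to at most $\frac12\log_2|\cH|$. The three upper bounds follow, the deterministic one by rounding.

\textbf{The cases of equality.}
The $2^d$ parities on $\{0,1\}^d$ shatter the unit vectors and agree on the zero vector. The $2^d$ monotone conjunctions shatter the vectors with a single zero and agree on the all-ones vector. In both cases~\eqref{eq:cube} holds with $s=d$, so $R\ge\eta d$ for $\eta\le1/(2d)$.

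Finally, let two hypotheses agree on $x_0$ and differ on $x_1$. Give $x_1$ mass $t<2\eta\le1$ and $x_0$ the rest. The two resulting distributions form a $t$-conflict at $x_1$, so $\tau(t)\ge t$. Theorem~\ref{thm:char}(b) gives $\Rdet\ge2\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:closed} (Intersection-Closed Classes -- Optimal Constant)}\label{app:closed}

\begin{theorem*}[Restatement of Theorem~\ref{thm:closed}]
If $\cH$ is intersection-closed or $d=1$, then $\Rdet_n\le\frac{2k+1}{n+1}d$. For subsets of $\mathbb N$ of size at most $d$ and for axis-parallel boxes, $2\eta d(1-2\eta d)\le R\le\Rdet\le2\eta d$.
\end{theorem*}

In the case $d=1$, flip the labels of all points in one fixed hypothesis. This changes neither the risk nor the VC dimension, and it lets us assume that $\emptyset\in\cH$.

For $K\subseteq\cX$, let $\cl(K)$ be the intersection of all hypotheses that contain $K$, or $\cX$ if there are none. This operator is monotone, and $x\in\cl(K)$ implies $\cl(K\cup\{x\})=\cl(K)$. For intersection-closed classes the next lemma is classical \citep{HSW90}.

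\begin{lemma}\label{lem:span}
Let $K$ be a finite subset of some $h\in\cH$. If $x\notin\cl(K\setminus\{x\})$ for all $x\in K$, then $|K|\le d$.
\end{lemma}

\begin{proof}
For each $x\in K$ there is $h_x\in\cH$ with $h_x\cap K=K\setminus\{x\}$. If $\cH$ is intersection-closed, then intersections of $h$ with some of the $h_x$ shatter $K$. If $d=1$ and $K$ contained two points $x,x'$, then $h,h_x,h_{x'},\emptyset$ would shatter them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
\textbf{The upper bound.}
On input $S'$, predict $1$ at $x$ if and only if, for every set $A$ of at most $k$ positions, $x$ lies in the closure of the positive points of $S'_{[n]\setminus A}$.

Let $z_1,\dots,z_{n+1}$ be consistent with $h\in\cH$, where $z_i=(x_i,y_i)$, and let $J_0=\{i:y_i=1\}$. For $J\subseteq J_0$ write $\cl(J)=\cl(\{x_j:j\in J\})$. Call $i\in J_0$ \emph{fragile} if $x_i\notin\cl(J_0\setminus(B\cup\{i\}))$ for some set $B$ of at most $2k$ indices.

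Suppose that $z_i$ is the test example and the other examples form the clean sample. If $y_i=0$, take $A$ to be the corrupted positions. The resulting closure lies inside $h$, so the prediction is correct. If $y_i=1$ and the prediction is wrong, take $B$ to be the corrupted positions together with a set $A$ that caused the prediction $0$. By monotonicity, $i$ is fragile. So, by exchangeability, it suffices to show that at most $(2k+1)d$ indices are fragile.

For $r=1,\dots,2k+1$, let $K_r$ be a minimal subset of $J_{r-1}$ with $\cl(K_r)=\cl(J_{r-1})$, and put $J_r=J_{r-1}\setminus K_r$. By minimality, the points indexed by $K_r$ are distinct and satisfy the assumption of Lemma~\ref{lem:span}, so $|K_r|\le d$. If $i\in J_{2k+1}$, then $x_i\in\cl(K_r)$ for every $r$. The sets $K_r$ are disjoint and do not contain $i$, and any $B$ of size at most $2k$ misses one of them. Hence $i$ is not fragile. All fragile indices thus lie in $K_1\cup\dots\cup K_{2k+1}$.

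\textbf{The lower bound.}
Both classes are intersection-closed, with the empty set counted as a box. We may assume $2\eta d\le1$. Let $t<2\eta$ and $N=\lfloor1/(td)\rfloor\ge1$. We apply Corollary~\ref{cor:density} with $|X_0|=dN$.
\begin{itemize}
\item For sets of size at most $d$, let $X_0$ consist of $d$ disjoint groups of $N$ points, and let $x_0$ be any other point. Let $F$ consist of the subsets of $X_0$ with at most one point in each group.
\item For boxes, let $X_0=\{\pm j\mathbf e_i:i\in[m],\,j\in[N]\}$, where the $\mathbf e_i$ are the unit vectors, and let $x_0$ be the origin. Let $F$ be induced by the boxes $\prod_i[-a_i,b_i]$ with $a_i,b_i\in\{0,\dots,N\}$.
\end{itemize}
The one-inclusion graph of $F$ is a Cartesian product of $d$ trees with $N$ edges each: stars in the first case and paths in the second. Thus $E/|F|=dN/(N+1)\ge d(1-td)$, and so $\tau^*(t)\ge td(1-td)$. Let $t\to2\eta$ in Theorem~\ref{thm:char}(b).
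\end{proof}

\section{Proof of Theorem~\ref{thm:beyond} (Impossibility of the Constant 2)}\label{app:beyond}

\begin{theorem*}[Restatement of Theorem~\ref{thm:beyond}]
For every $\zeta>0$ there is $c>0$ such that for every $d\ge1/c$, some finite class of VC dimension $d$ has $R(\cH,\eta)\ge(\frac{17}8-\zeta)\eta d$ for all $\eta\le c/d$.
\end{theorem*}

\textbf{The building block.}
Fix an integer $N\ge1$ and let
\[
W=\{w,p_1,p_2\}\cup\{q_{i,r}:i\in\{1,2\},\ r\in[N]\}.
\]
The table below defines four kinds of \emph{types}, for $i\in\{1,2\}$ and $r\in[N]$, where $\bar\imath=3-i$. Each type has a set of positive points, a level, a weight, and a mass on every point of $W$. Every point whose mass is not listed, including $w$, has mass $2$.

\begin{center}
\begin{tabular}{llccl}
\toprule
Type & Positive points & Level & Weight & Masses other than $2$\\
\midrule
$\mathsf o_r$ & $\emptyset$ & 0 & 1 & $p_1,p_2\mapsto3$;\quad $q_{1,r},q_{2,r}\mapsto1$\\
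$\mathsf a_i$ & $\{w,p_i\}$ & 1 & 6 & $p_i\mapsto1$;\quad $p_{\bar\imath}\mapsto3$\\
$\mathsf b_{i,r}$ & $\{w,p_i,q_{i,r}\}$ & 1 & 3 & $p_i\mapsto1$;\quad $p_{\bar\imath}\mapsto3$;\quad $q_{i,r}\mapsto4$;\quad $q_{\bar\imath,r}\mapsto0$\\
$\mathsf c_r$ & $\{w,q_{1,r},q_{2,r}\}$ & 2 & 1 & $p_1,p_2\mapsto3$;\quad $q_{1,r},q_{2,r}\mapsto1$\\
\bottomrule
\end{tabular}
\end{center}

We view a type as a measure on labeled points. Every type has total mass $4N+6$. The weights add up to $8N+12$, and we let $\pi$ be the distribution over types that is proportional to them. Levels $0$ and $2$ have the same total weight, so the mean level under $\pi$ is exactly $1$.

\begin{lemma}[Levels pay for shattering]\label{lem:levels}
If the types shatter $Y\subseteq W$, then some labeling of $Y$ is realized only by types of level at least $|Y|$.
\end{lemma}

\begin{proof}
The types of level $0$ shatter no point. The non-empty positive sets of level at most $1$ are paths from the root in the tree with edges $w\to p_i\to q_{i,r}$. Among these types, two points are either never positive together, or one is positive whenever the other is. So they shatter no pair. Finally, no triple is shattered at all. Such a triple would itself be a positive set and so would contain $w$, but every non-empty positive set contains $w$.
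\end{proof}

Define the \emph{distance} between two types as the total amount by which the first measure exceeds the second. This is symmetric, because the total masses are equal. The next table lists pairs of types at distance $4$, together with points that both types give positive mass and label differently. The \emph{value} of such a point is the smaller of the two products of weight and mass.

\begin{center}
\begin{tabular}{llll}
\toprule
Pair & Excess of the first over the second & Points & Total value\\
\midrule
$\mathsf b_{i,r},\ \mathsf a_i$ & $4$ on $(q_{i,r},1)$ & $q_{i,r}$ & $\min\{3\cdot4,\,6\cdot2\}=12$\\
$\mathsf b_{i,r},\ \mathsf c_r$ & $1$ on $(p_i,1)$, $3$ on $(q_{i,r},1)$ & $p_i$ & $\min\{3\cdot1,\,1\cdot3\}=3$\\
$\mathsf c_r,\ \mathsf o_r$ & $2$ on $(w,1)$, $1$ on each $(q_{i,r},1)$ & $w,q_{1,r},q_{2,r}$ & $2+1+1=4$\\
\bottomrule
\end{tabular}
\end{center}

We call these the \emph{basic conflicts}. No type occurs in two basic conflicts with the same point. The three rows occur $2N$, $2N$ and $N$ times, so the total value is $34N$. After the weights are normalized to $\pi$, it becomes
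\[
V_N=\frac{34N}{8N+12},
\]
which tends to $17/4$ as $N\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
\textbf{The class.}
Let $L=d-2-\lceil d^{2/3}\rceil$, with $d$ large enough that $L\ge d/2$. The domain consists of $L$ disjoint copies of $W$ and one more point $x_0$. Let $\Theta$ be the set of tuples $\theta=(\theta_1,\dots,\theta_L)$ of types whose levels add up to at most $d$. For $\theta\in\Theta$, the hypothesis $h_\theta$ labels the $j$-th copy according to $\theta_j$ and labels $x_0$ by $0$. Let $\cH=\{h_\theta:\theta\in\Theta\}$.

\textbf{The VC dimension is $d$.}
Let $Y$ be shattered by $\cH$. Then $x_0\notin Y$, and the part $Y_j$ of $Y$ in the $j$-th copy is shattered by the types. On each $Y_j$ choose the labeling given by Lemma~\ref{lem:levels}. Some $\theta\in\Theta$ realizes all these labelings together, so $|Y|=\sum_j|Y_j|\le d$.

Conversely, $\{w\}$ is shattered by types of level at most $1$, and $\{p_1,q_{1,1}\}$ is shattered by $\mathsf o_1,\mathsf a_1,\mathsf b_{1,1},\mathsf c_1$. Take this pair in $d-L$ of the copies and the point $w$ in the other $2L-d$. Every labeling of these $d$ points is realized with total level at most $d$, so they are shattered.

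\textbf{The matching.}
Let $\eta\le1/((2N+3)d)$ and $0<\gamma<\eta/2$. For $\theta\in\Theta$, let $P_\theta$ put $\gamma$ times the measure $\theta_j$ on the $j$-th copy, and the remaining mass on $(x_0,0)$. This is a probability distribution, since $\gamma L(4N+6)\le1$, and it is realized by $h_\theta$. Give it the weight $\prod_j\pi(\theta_j)$. These weights add up to at most $1$.

Fix a copy $j$, and fix types for the other $L-1$ copies whose levels add up to at most $d-2$. Every type in copy $j$ completes them to a member of $\Theta$. So each basic conflict gives two distributions at total variation distance $4\gamma$ that conflict at a point of copy $j$. Collect these conflicts over all $j$ and all such choices of the other types. They form a $4\gamma$-matching: the point determines $j$, the tuple determines the other types, and a type occurs in at most one basic conflict with a given point. The value of this matching is
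\[
\gamma\,L\,V_N\cdot\Pr[\lambda_1+\dots+\lambda_{L-1}\le d-2],
\]
where the $\lambda_i$ are the levels of independent types drawn from $\pi$. Their sum has mean $L-1\le d-2-d^{2/3}$ and variance at most $d$. By Chebyshev's inequality, the probability is at least $1-d^{-1/3}$.

Since $4\gamma<2\eta$, Lemma~\ref{lem:match} and Theorem~\ref{thm:char}(b) apply. Letting $\gamma\to\eta/2$ gives
\[
R(\cH,\eta)\ \ge\ \frac{V_N}{2}\cdot\frac Ld\cdot\bigl(1-d^{-1/3}\bigr)\cdot\eta d .
\]
Choose $N$ with $V_N/2\ge17/8-\zeta/2$. Then choose $c\le1/(2N+3)$ so small that for all $d\ge1/c$ we have $L\ge d/2$ and the coefficient of $\eta d$ is at least $17/8-\zeta$.
\end{proof}

\end{document}
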